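# Transient Frequency Control Beyond the Energy Region: Almost Global Stability of Fully Actuated Radial Networks and a Convergence Test for General Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper enlarges the set of initial states from which the transient frequency controller of Zhang and Cortés is known to stabilize a lossless swing network with constant injections. The existing guarantee covers a bounded sublevel set of the energy. We keep the control law and give the actuated buses a common band around the steady-state frequency. If the network is radial, every bus is actuated, and the band satisfies an explicit width bound, then every trajectory converges to an equilibrium, and almost every trajectory converges to the operating point modulo $2\pi$. The frequencies become safe and the inputs vanish in finite time. A suitable band exists for all positive inertias and dampings and all loadings below the static limit. The result tolerates weak additional lines, but counterexamples show that it fails for general meshed or partially actuated networks. For those, with a sufficiently narrow band and large gains, we prove convergence from compact sets of states that pass a test based on static power flows and on the dynamics of the unactuated buses.

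## 1 Introduction

A severe fault can leave a power network with unsafe frequencies and with voltage angles far from their operating values. Frequency protection matters most in these states, yet its stability analysis usually assumes that the network has too little energy for any line to lose synchronism. It is therefore natural to ask whether limiting the frequencies can itself restore synchronism.

*Literature review.* Zhang and Cortés (2019a) use barrier functions (Ames et al., 2017) to design a distributed, locally Lipschitz controller for the nonlinear swing equations. Their Theorem 5.3 gives frequency invariance, convergence, finite-time recovery and finite-time deactivation. The last three properties require the initial state to lie in an energy sublevel set $\Phi$. Later designs add a predictive layer (Zhang and Cortés, 2019b) or learned policies (Yuan et al., 2024), again with a local Lyapunov analysis. Mo and Liu (2025) and Ajeyemi and Dall'Anese (2026) treat capacity limits and local implementation for linearized networks, while Dall'Anese (2026) assumes contractive nominal dynamics. We know of no convergence result from arbitrary initial states for these controllers with sinusoidal flows.

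Without frequency constraints, Schiffer et al. (2019) give sufficient conditions for almost global synchronization of radial droop-controlled networks. Such conditions must ask for more than static feasibility, since two uncontrolled machines can slip forever although a stable equilibrium exists. Chertkov (2026) documents the gap between energy certificates and static limits. For first-order inverter networks, Smith et al. (2019) obtain certificates from the monotonicity of the largest frequency deviation. Theirs is the closest idea we know to the bus-by-bus estimate in Section 5.2.

*Statement of contributions.* We study the controller of Zhang and Cortés with a common band and, as they do, without input limits.

1. For fully actuated radial or weakly meshed networks satisfying one explicit inequality per tree line, we remove the hypothesis on the initial state (Theorem 5.1). On a radial network, a sufficiently narrow band satisfies these inequalities whenever the operating point exists.
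2. For any connected network and any nonempty set of actuated buses, we define a set $\Psi$ that places no bound on the actuated frequencies. Each compact subset of $\Psi$ is attracted to the operating point once the band is narrow and the gains are large enough (Theorem 5.3). A version for full actuation has explicit constants.
3. We show that neither structural assumption in the first result can simply be dropped. Under full actuation, an extra term that uses unwrapped line angles gives global convergence on every graph (Section 6).

These guarantees hold in addition to the one on $\Phi$. Their common source, in the first two results, is that a bus running at the edge of the band cannot be outrun by an actuated neighbor inside it.

## 2 Preliminaries

*Notation.* We write $z_+=\max\{z,0\}$, $\mathbf 1$ for the vector of ones, and $L^1$ for the integrable functions on $[0,\infty)$. A set used as a subscript selects components of a vector.

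*Graph theory.* Let $\mathcal G$ be a connected graph on $\mathcal I=\{1,\dots,n\}$ with $m$ lines and incidence matrix $D\in\mathbb R^{m\times n}$. It is *radial* if it is a tree. In a rooted spanning tree, $i'$ denotes the parent of a non-root vertex $i$, and $S_i$ consists of $i$ and its descendants. A line $e$ outside the tree is a *chord*, and $\ell_e$ is the length of the tree path between its ends. This path contains $\{i,i'\}$ exactly when $e$ has precisely one end in $S_i$.

*Unstable equilibria.* We use the following standard fact.

**Lemma 2.1** *(Unstable equilibria attract a null set).* Consider a locally Lipschitz, forward complete vector field on a Euclidean space. Suppose it is smooth near an equilibrium whose linearization has a positive eigenvalue. Then the set of states converging to this equilibrium has measure zero.

*Proof.* By the center-stable manifold theorem (Shub, 1987, Theorem III.7), the points whose forward orbits stay in a small neighborhood of the equilibrium lie in a $C^1$ disk of positive codimension. Every converging orbit meets this disk at some integer time $k$. The inverse of the time-$k$ map is locally Lipschitz on its domain and so preserves null sets. ∎

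## 3 Problem statement

### 3.1 Power network model

Bus $i$ has inertia $M_i>0$, damping $E_i>0$, constant injection $p_i$ and frequency $\omega_i$. Line $e=\{i,j\}$ has susceptance $b_e=b_{ij}>0$. Let $M,E,Y_b$ be the corresponding diagonal matrices, and set

$$\omega^\infty=\frac{\sum_ip_i}{\sum_iE_i},\qquad \tilde p=p-\omega^\infty E\mathbf 1,\qquad \nu=\omega-\omega^\infty\mathbf 1 .$$

We measure the angles $\theta$ in the frame where $\dot\theta=\nu$, and write $\lambda=D\theta$. The *mismatch* is

$$F(\lambda)=\tilde p-D^TY_b\sin\lambda\in\mathbf 1^\perp .$$

With $q_i=E_i\nu_i-F_i(\lambda)$, the dynamics on $\mathcal X=\operatorname{range}(D)\times\mathbb R^n$ are

$$\dot\lambda=D\omega,\qquad M_i\dot\omega_i=-q_i+u_i. \tag{1}$$

The actuated buses form a nonempty set $\mathfrak C$, and $u_i=0$ on $\mathcal U=\mathcal I\setminus\mathfrak C$.

Let $\Gamma=\{\lambda\in\operatorname{range}(D):\|\lambda\|_\infty<\pi/2\}$. We assume throughout that there is an operating point $\lambda^\infty\in\Gamma$ with $F(\lambda^\infty)=0$. The energy is

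$$V=\tfrac12\nu^TM\nu+U,\qquad U=\sum_eb_e\int_{\lambda_e^\infty}^{\lambda_e}(\sin z-\sin\lambda_e^\infty)\,dz, \tag{2}$$

and $\nabla_\theta U=-F$. As a function of $\lambda$, $U$ has a positive definite Hessian on the convex set $\Gamma$. Hence $F$ maps $\Gamma$ homeomorphically onto an open subset of $\mathbf 1^\perp$.

### 3.2 Control goal

A *tuning* consists of a band $[\underline\omega,\bar\omega]$ and, for each $i\in\mathfrak C$, a gain $\gamma_i>0$ and thresholds

$$\underline\omega<\underline\omega_i^{\rm th}<\omega^\infty<\bar\omega_i^{\rm th}<\bar\omega .$$

The controller of Zhang and Cortés (2019a), with linear class-$\mathcal K$ functions, is

$$u_i=\begin{cases}\min\Big\{0,\;q_i+\gamma_i\dfrac{\bar\omega-\omega_i}{\omega_i-\bar\omega_i^{\rm th}}\Big\},&\omega_i>\bar\omega_i^{\rm th},\\[2mm] 0,&\underline\omega_i^{\rm th}\le\omega_i\le\bar\omega_i^{\rm th},\\[1mm] \max\Big\{0,\;q_i+\gamma_i\dfrac{\underline\omega-\omega_i}{\underline\omega_i^{\rm th}-\omega_i}\Big\},&\omega_i<\underline\omega_i^{\rm th}.\end{cases} \tag{3}$$

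It is locally Lipschitz by their Proposition 5.1. Define

$$\Delta=\bar\omega-\underline\omega,\qquad \tau_i=\frac{M_i}{\gamma_i}\max\{\bar\omega-\bar\omega_i^{\rm th},\ \underline\omega_i^{\rm th}-\underline\omega\}\le\frac{M_i\Delta}{\gamma_i}.$$

A trajectory *settles at* $\lambda^*$ if it converges to $(\lambda^*,\omega^\infty\mathbf 1)$. After a finite time, its actuated frequencies then stay between their thresholds, so they are safe and all inputs vanish.

Zhang and Cortés prove settling at $\lambda^\infty$ from

$$\Phi=\{(\lambda,\omega):\lambda\in\Gamma,\ V<V^*\},$$

where $V^*$ is the least value of a single summand of $U$ at $\lambda_e=\pm\pi/2$. Thus the energy of the whole network must be less than what one line can store. Our goal is to prove settling without this restriction.

**Remark 3.1** *(Individual safe intervals).* If the buses have different safe intervals, each with $\omega^\infty$ in its interior, choose the band inside their intersection. By Lemma 4.1 below, each interval is then invariant and is approached monotonically. The common band is therefore a design choice. Narrowing it does require more accurate knowledge of $\omega^\infty$. •

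## 4 Estimates for the closed loop

In this section we reduce convergence to boundedness of the angles, and then estimate how far a bus can lag behind the edge of the band. Reversing the signs of $\theta,\omega,p$ and reflecting the tuning preserves the form of (1) and (3). Each one-sided statement therefore has a *mirror* statement.

### 4.1 Safety and convergence

For $i\in\mathfrak C$, let $\delta_i$ be the distance from $\omega_i$ to the band.

**Lemma 4.1** *(Safety from every initial state).* Every initial state in $\mathcal X$ has a unique solution on $[0,\infty)$, and $\omega$ is bounded along it. For $i\in\mathfrak C$, the function $\delta_i$ is nonincreasing and

$$\int_0^\infty\delta_i\,dt\le\frac{M_i}{\gamma_i}\Big(\tfrac12\delta_i(0)^2+\Delta\,\delta_i(0)\Big). \tag{4}$$

*Proof.* Where $\delta_i>0$, (3) gives $M_i\dot\delta_i\le-\gamma_i\delta_i/(\delta_i+\Delta)$. So $\delta_i$ is nonincreasing, and integrating $\gamma_i\delta_i\le-M_i(\delta_i+\Delta)\dot\delta_i$ gives (4). The unactuated frequencies are bounded because $F$ is bounded and $E_i>0$. Hence $\lambda$ grows at most linearly, and the solution exists for all time. ∎

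**Lemma 4.2** *(Bounded angles imply convergence).* If $\lambda$ is bounded along a trajectory, its limit set is nonempty, connected, and consists of points $(\lambda^*,\omega^\infty\mathbf 1)$ with $F(\lambda^*)=0$. If $\lambda$ stays in a compact subset of $\Gamma$, the trajectory settles at $\lambda^\infty$. The equilibrium $(\lambda^\infty,\omega^\infty\mathbf 1)$ is asymptotically stable.

*Proof.* We use the energy argument of Zhang and Cortés. Since $\nu_iu_i\le0$, we have $\dot V\le-\nu^TE\nu$ on all of $\mathcal X$. By LaSalle's principle, the limit set of a bounded trajectory is a nonempty connected invariant subset of $\{\nu=0\}$. There $u=0$, so invariance forces $F=0$. The second claim follows from the injectivity of $F$ on $\Gamma$. The third follows from the second and the strict local minimum of $V$ at the equilibrium. ∎

### 4.2 Lag behind the edge of the band

The next estimate plays the role of the equal-area criterion (Kundur, 1994), with kinetic energy measured relative to the edge of the band.

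**Lemma 4.3** *(Lag inequality).* Let $i\in\mathfrak C$ and $y=(\bar\omega-\omega_i)_+$. Suppose that on a time interval $J$, possibly unbounded, $y\le Y$ and a continuous function $h$ satisfies $0\le h\le\min\{-q_i,\mu\}$, where $Y,\mu$ are constants. Then

$$\int_J h\,y\,dt\le\tfrac12M_iY^2+\mu\tau_iY. \tag{5}$$

The mirror statement has $y=(\omega_i-\underline\omega)_+$ and $q_i$ in place of $-q_i$.

*Proof.* Where $y>0$, each branch of (3) gives $M_i\dot\omega_i\ge\min\{-q_i,M_iy/\tau_i\}$. Therefore

$$\dot y\le-\min\{h/M_i,\ y/\tau_i\}\le0 .$$

If the first term is the minimum, then $hy\le-M_iy\dot y$. Otherwise $hy\le\mu y\le-\mu\tau_i\dot y$. In both cases $hy\le-(M_iy+\mu\tau_i)\dot y$. Both sides vanish almost everywhere on $\{y=0\}$, and integration gives (5). ∎

**Lemma 4.4** *(Overshoot bound).* Let $i\in\mathfrak C$ and $y=(\bar\omega-\omega_i)_+\le Y$ on $[0,T)$. Suppose a $C^1$ function $h$ satisfies $h\le-q_i$ and $\dot h\le d\,y+\rho$ there, with a constant $d>0$ and an integrable $\rho\ge0$. Then, on $[0,T)$,

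$$h(t)\le h(0)_++Y\big(\sqrt{M_id}+2d\tau_i\big)+2\int_0^T\rho\,dt .$$

*Proof.* Put $h_0=h(0)_+$, and suppose $h$ attains a value $\mu>h_0$. Let $t_1$ be the first time it does so, and $t_0$ the last earlier time at which $h=h_0$. Lemma 4.3 on $[t_0,t_1]$ gives

$$\mu^2-h_0^2=2\int_{t_0}^{t_1}h\dot h\,dt\le M_idY^2+\mu\Big(2d\tau_iY+2\int_0^T\rho\,dt\Big).$$

The claim follows because $\mu^2\le a^2+\mu b$ with $a,b\ge0$ implies $\mu\le a+b$. ∎

## 5 Convergence beyond the energy region

### 5.1 Radial and weakly meshed networks

Fix a rooted spanning tree. For each non-root bus $i$, let $b_i=b_{ii'}$ and

$$f_i=\sum_{j\in S_i}\tilde p_j,\qquad c_i=\sum_{\text{chords }e\ni i}(1+\ell_e)\,b_e,$$

$$R_i=\sum_{j\in S_i}\Big(c_j+\Delta\big(E_j+\sqrt{M_jb_j}+2b_j\tau_j\big)\Big).$$

In a radial network, $c_i=0$ and $f_i$ is the steady-state flow from $i$ to $i'$.

**Theorem 5.1** *(Transient frequency control from every initial state).* Let $\mathfrak C=\mathcal I$, and suppose that for some rooted spanning tree

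$$|f_i|+R_i<b_i\qquad\text{for every non-root bus }i. \tag{6}$$

Then, in addition to the conclusions of Lemma 4.1:

1. From every initial state in $\mathcal X$, the trajectory settles at a zero of $F$. In particular, all frequencies enter the band and all inputs vanish in finite time.
2. From an open set of initial states whose complement has measure zero, the trajectory settles at $\lambda^\infty+2\pi Dk$ for some $k\in\mathbb Z^n$.

*Proof.* Write $\phi_i=\theta_i-\theta_{i'}$ and $g_i=b_i\sin\phi_i-f_i$. For a non-root bus $i$, with $k$ ranging over its children,

$$q_i=g_i-\sum_kg_k+E_i\nu_i+\zeta_i,\qquad|\zeta_i|\le c_i, \tag{7}$$

where $\zeta_i$ is the flow leaving $i$ through chords. Fix a trajectory. We prove the following by induction from the leaves, with limits taken as $t\to\infty$:

- (a) $\phi_i$ is bounded.
- (b) If $\limsup g_i>R_i$, then $\omega_{i'}-\underline\omega\in L^1$.
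- (c) If $\liminf g_i<-R_i$, then $\omega_{i'}-\bar\omega\in L^1$.

Assume these statements for the children of $i$, if it has any. Put $y=(\omega_i-\underline\omega)_+$. Because $i$ and $i'$ share the band,

$$\dot\phi_i\le y+\delta_{i'},\qquad\delta_{i'}\in L^1. \tag{8}$$

*Step 1: if $y\notin L^1$, some intervals eventually cannot be crossed upward.* Suppose $y\notin L^1$. By (b) for the children, $\limsup g_k\le R_k$ for each child $k$. Split $R_i=A+\mu_0$, where

$$A=\sum_kR_k+c_i+E_i\Delta,\qquad\mu_0=\Delta\big(\sqrt{M_ib_i}+2b_i\tau_i\big).$$

Take any $\kappa\in(R_i,b_i-f_i)$, an interval that is nonempty by (6). Set

$$\eta=\tfrac12(\kappa-R_i),\qquad\mu=\mu_0+\eta,\qquad h(\phi)=b_i\sin\phi-f_i-A-\eta .$$

By Lemma 4.1, $\nu_i\ge-\Delta-\delta_i$ and $\delta_i\to0$. So (7) gives $q_i\ge h(\phi_i)$ for all large $t$. Also, $h(\phi_i)\ge\mu$ is equivalent to $g_i\ge\kappa$.

Since $\min h<0$ and $\max h>\mu$, the set $\{h\ge0\}$ has one component $[a_1,a_4]$ per period. Inside it, $\{h\ge\mu\}$ is an interval $[a_2,a_3]$, with $a_1<a_2<a_3<a_4$. Let $H$ be a primitive of $\min\{h_+,\mu\}$. As $h$ is $b_i$-Lipschitz, $H$ increases by at least $\mu^2/(2b_i)$ over each of $[a_1,a_2]$ and $[a_3,a_4]$.

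Now consider a time interval after a large time $T$ during which $\phi_i\in[a_1,a_4]$. By (8) and the mirror of Lemma 4.3, $H(\phi_i)$ increases over this interval by at most

$$\tfrac12M_iY^2+\mu\tau_iY+\mu\int_T^\infty\delta_{i'}\,dt,\qquad Y=\Delta+\delta_i(T).$$

As $T\to\infty$, this bound tends to $\frac12M_i\Delta^2+\mu\tau_i\Delta$. The limit is less than $\mu^2/(2b_i)$, because $\mu>\mu_0$ implies $\mu(\mu-2b_i\tau_i\Delta)>M_ib_i\Delta^2$. Hence, after some time $T$, the angle $\phi_i$ crosses neither $[a_1,a_2]$ nor $[a_3,a_4]$ upward, in any period.

*Step 2: proof of (a).* If $y\in L^1$, then $\phi_i$ is bounded above by (8). Otherwise it is bounded above by Step 1. The mirror argument, which uses (c) for the children, bounds it below.

*Step 3: proof of (b) and (c).* Let $\limsup g_i>R_i$. We first show that $y\in L^1$. Suppose not, and apply Step 1 with $\kappa<\limsup g_i$.

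Since $\phi_i$ is bounded, it visits one particular interval $[a_2,a_3]$ at arbitrarily late times. After a visit later than $T$, it cannot reach $a_4$. It cannot reach $a_1$ either, since it could then never return. Thus $\phi_i\in(a_1,a_4)$ for all large $t$.

The mirror of Lemma 4.3 now gives $H'(\phi_i)y\in L^1$. By (8), the derivative of the bounded function $H(\phi_i)$ has an integrable positive part, so $H(\phi_i)$ converges. As $H$ is strictly increasing on $[a_1,a_4]$, the angle $\phi_i$ converges too, necessarily to a point of $[a_2,a_3]$. Then $H'(\phi_i)\to\mu>0$, so $y\in L^1$, a contradiction.

Hence $y\in L^1$, and (4) gives $\omega_i-\underline\omega\in L^1$. The function

$$\omega_{i'}-\underline\omega=(\omega_i-\underline\omega)-\dot\phi_i$$

has a bounded primitive by (a), and its negative part is at most $\delta_{i'}\in L^1$. It therefore belongs to $L^1$. This proves (b), and (c) is its mirror.

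The induction is complete. All tree angles are bounded, so $\lambda$ is bounded.

*Step 4: the equilibria are isolated.* Let $B_i$ and $B_i'$ be the sums of $b_e$ and of $\ell_eb_e$, respectively, over the chords with exactly one end in $S_i$. Then $B_i\le B_i'$ and $B_i+B_i'\le R_i$. At a zero of $F$, summing over $S_i$ gives $|g_i|\le B_i$. Whenever this inequality holds, (6) gives

$$b_i|\cos\phi_i|\ge b_i-b_i|\sin\phi_i|\ge b_i-|f_i|-B_i>B_i'. \tag{9}$$

Call a connected component of $\{\phi:|g_i|\le B_i\text{ for all }i\}$ a *cell*. Each cell is a product of compact intervals, on which every $\cos\phi_i$ has a fixed sign. Bounded sets meet finitely many cells. The cells with all cosines positive are translates of one another by $2\pi\mathbb Z^{n-1}$.

The angle of a chord is a signed sum of the tree angles along its path. Hence

$$\nabla_\phi^2U=\operatorname{diag}(b_i\cos\phi_i)+Q,\qquad\sum_j|Q_{ij}|\le B_i'.$$

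By (9), the average of this Hessian along any segment in a cell is strictly diagonally dominant, and so nonsingular. Each cell therefore contains at most one zero of $\nabla_\phi U$. The equilibria are thus isolated, and Lemma 4.2 proves statement 1.

*Step 5: the other equilibria attract a null set.* By Step 4, the equilibria with all $\cos\phi_i>0$ are exactly the points $\lambda^\infty+2\pi Dk$. They are asymptotically stable by Lemma 4.2 and periodicity, so the union of their basins is open.

At any other equilibrium $\lambda^*$, some $\cos\phi_i$ is negative. Let $L^*=D^TY_b\operatorname{diag}(\cos\lambda^*)D$. By (9), its quadratic form at the indicator vector of $S_i$ is at most $b_i\cos\phi_i+B_i<0$. The least eigenvalue of $s^2M+sE+L^*$ is thus negative at $s=0$ and positive for large $s$. So this matrix has a null vector $v\ne0$ for some $s>0$.

The inputs vanish near the equilibrium, and $(Dv,sv)$ is an eigenvector of the linearization with eigenvalue $s$. There are countably many equilibria, so Lemma 2.1 proves statement 2. ∎

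**Corollary 5.2** *(Radial networks up to the static limit).* Let $\mathcal G$ be radial and $\mathfrak C=\mathcal I$. For any fixed positive inertias, dampings and gains, the conclusions of Theorem 5.1 hold for every tuning with sufficiently small $\Delta$.

*Proof.* On a tree, the existence of $\lambda^\infty\in\Gamma$ is equivalent to $|f_i|<b_i$ for all non-root $i$. Moreover, $R_i\to0$ as $\Delta\to0$. ∎

This range of loadings is optimal up to its boundary, since no equilibrium exists if some $|f_i|>b_i$.

### 5.2 General networks and actuator placements

For $\lambda^0\in\Gamma$ and a nonnegative vector $r$, define

$$\mathcal B(\lambda^0,r)=\big\{z\in\mathbf 1^\perp:\ \min\{F_i(\lambda^0),0\}-r_i\le z_i\le\max\{F_i(\lambda^0),0\}+r_i\ \ \forall i\big\}.$$

We call $\lambda^0$ *secure* if $\mathcal B(\lambda^0,0)\subset F(\Gamma)$. This is a static property. It asks for a power flow solution in $\Gamma$ for each balanced injection that lies, bus by bus, between $D^TY_b\sin\lambda^0$ and $\tilde p$.

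The *frozen system* is obtained from (1) by replacing the frequency equations of the actuated buses with $\nu_{\mathfrak C}\equiv0$. It splits into independent systems, one for each component of $\mathcal G-\mathfrak C$. Let $\Psi\subset\mathcal X$ consist of the states for which the frozen trajectory from $(\lambda,\nu_{\mathcal U})$ converges to an equilibrium with secure angles.

Membership in $\Psi$ depends neither on the tuning nor on the actuated frequencies. If $\mathfrak C=\mathcal I$, it just means that $\lambda$ is secure. Finally, let $d_i=\sum_jb_{ij}$, and call a tuning *$\epsilon$-tight* if $\Delta\le\epsilon$ and $\gamma_i\ge1/\epsilon$ for all $i\in\mathfrak C$.

**Theorem 5.3** *(Convergence from secure states).* On any connected network, the following hold.

1. Let $\mathfrak C=\mathcal I$ and $r_i=\Delta(E_i+\sqrt{M_id_i}+2d_i\tau_i)$. If $\lambda(0)\in\Gamma$, all initial frequencies lie in the band, and $\mathcal B(\lambda(0),r)\subset F(\Gamma)$, then $\lambda(t)\in\Gamma$ for all $t\ge0$ and the trajectory settles at $\lambda^\infty$.
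2. Let $\mathfrak C$ be any nonempty set. For each compact $K\subset\Psi$ there is $\epsilon>0$ such that, under every $\epsilon$-tight tuning, every trajectory from $K$ settles at $\lambda^\infty$.

*Proof.* For statement 1, the frequencies stay in the band by Lemma 4.1. While $\lambda\in\Gamma$,

$$\dot F_i=\sum_jb_{ij}\cos(\theta_i-\theta_j)(\omega_j-\omega_i)\le d_i(\bar\omega-\omega_i).$$

Lemma 4.4 with $h=F_i-E_i\Delta$ and $Y=\Delta$ gives $F_i\le F_i(\lambda(0))_++r_i$. With the mirror bound, this shows that $F(\lambda(t))\in\mathcal B(\lambda(0),r)$. The preimage of this set in $\Gamma$ is compact, so $\lambda$ never leaves that preimage. Lemma 4.2 applies.

We prove statement 2 by separating fast and slow motion, as in singular perturbation theory (Khalil, 2002). Let $\lambda^0$ be secure with $F_{\mathcal U}(\lambda^0)=0$. Steps 1–3 establish the following claim.

*Claim.* For some $\eta>0$, under every $\eta$-tight tuning, each trajectory starting within $\eta$ of $(\lambda^0,\omega^\infty\mathbf 1)$ settles at $\lambda^\infty$.

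*Step 1: a quasi-static reference.* Since $F(\Gamma)$ is open, there is $r_0>0$ with $\mathcal B_0=\mathcal B(\lambda^0,r_0\mathbf 1)\subset F(\Gamma)$. Choose $\chi_0<\chi<\pi/2$ so that the preimage of $\mathcal B_0$ in $\Gamma$ lies in $\{\|\lambda\|_\infty\le\chi_0\}$. For small $\eta$, let $[0,T)$ be the maximal interval on which $\|\lambda\|_\infty<\chi$.

Below, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $\eta\le1$, the tuning, the trajectory or time. By Lemma 4.1,

$$|\nu_i|\le2\eta,\qquad\int_0^\infty\delta_i\,dt\le C\eta,\qquad\tau_i\le C\qquad(i\in\mathfrak C). \tag{10}$$

Let $s$ be the $C^1$ function that equals $\sin$ on $[-\chi,\chi]$ and is affine on either side, so that $\cos\chi\le s'\le1$. Define $U^s$ by replacing $\sin z$ with $s(z)$ in (2). Because $\mathcal G$ is connected and $\mathfrak C\ne\emptyset$, the function $U^s$ is uniformly strongly convex in $\theta_{\mathcal U}$.

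Let $\hat\theta(t)$ minimize $U^s$ subject to $\hat\theta_{\mathfrak C}=\theta_{\mathfrak C}(t)$. It is $C^1$ by the implicit function theorem. Put $\hat\nu=\dot{\hat\theta}$ and $\hat F=-\nabla U^s(\hat\theta)$. Then $\hat F_{\mathcal U}=0$ and

$$\dot{\hat F}_i=\sum_jb_{ij}\,s'(\hat\theta_i-\hat\theta_j)(\hat\nu_j-\hat\nu_i). \tag{11}$$

At an unactuated bus, $\hat\nu_i$ is therefore a positively weighted average of its neighbors' values. The discrete maximum principle gives

$$\min_{k\in\mathfrak C}\nu_k\le\hat\nu_j\le\max_{k\in\mathfrak C}\nu_k\qquad(j\in\mathcal I). \tag{12}$$

*Step 2: the unactuated buses follow the reference.* We show that

$$\|F-\hat F\|\le C\eta\quad\text{on }[0,T). \tag{13}$$

This is trivial if $\mathcal U=\emptyset$. Otherwise put $\xi=(\theta-\hat\theta)_{\mathcal U}$, $v=\nu_{\mathcal U}$ and $z=(\xi,v)$. With $M,E$ restricted to $\mathcal U$, define

$$X=\tfrac12v^TMv+U^s(\theta)-U^s(\hat\theta),\qquad N=\xi^TMv+\tfrac12\xi^TE\xi .$$

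On $[0,T)$ we have $F=-\nabla U^s(\theta)$, and differentiation gives

$$\dot X=-v^TEv+\nu_{\mathfrak C}^T(\hat F-F)_{\mathfrak C},$$

$$\dot N=v^TMv+\xi^TF_{\mathcal U}-\hat\nu_{\mathcal U}^T(Mv+E\xi).$$

Strong convexity and the bound on $s'$ give

$$c\|z\|^2\le X\le C\|z\|^2,\qquad\xi^TF_{\mathcal U}\le-c\|\xi\|^2,\qquad\|F-\hat F\|\le C\|\xi\|.$$

For a small fixed $\beta>0$, the function $Z=X+\beta N$ is thus comparable to $\|z\|^2$. By (10) and (12), it satisfies

$$\dot Z\le-c\|z\|^2+C\eta\|z\|.$$

Initially, $\|v\|\le\eta$ and $\|\xi\|\le C\|F_{\mathcal U}\|\le C\eta$. Hence $\|z\|\le C\eta$ on $[0,T)$, which proves (13).

*Step 3: the mismatch stays in the box.* Let $i\in\mathfrak C$ and $y=(\bar\omega-\omega_i)_+\le2\eta$. By (10) and (13), $h=\hat F_i-C\eta$ satisfies $h\le-q_i$ for a suitable $C$. By (11) and (12),

$$\dot h\le d_i\,y+d_i\sum_{k\in\mathfrak C}\delta_k .$$

Lemma 4.4, together with (10) and (13), gives $F_i\le F_i(\lambda^0)_++C\eta$. The mirror bound holds as well. For $i\in\mathcal U$, (13) gives $|F_i|\le C\eta$.

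For small $\eta$, it follows that $F(\lambda)\in\mathcal B_0$, and hence $\|\lambda\|_\infty\le\chi_0$, on $[0,T)$. So $T=\infty$, and Lemma 4.2 proves the claim.

*Step 4: the initial transient.* Let $x^0\in\Psi$. The limit $\lambda^0$ of its frozen trajectory is secure and satisfies $F_{\mathcal U}(\lambda^0)=0$. Take $\eta$ from the claim, and choose $t_1\ge1$ at which the frozen trajectory is within $\eta/2$ of its limit.

Consider an $\epsilon$-tight tuning and an initial state within $\epsilon$ of $x^0$. For $i\in\mathfrak C$, Lemma 4.1 gives

$$\int_0^{t_1}|\nu_i|\,dt\le\Delta t_1+\int_0^\infty\delta_i\,dt=O(\epsilon),\qquad|\nu_i(t_1)|\le\Delta+\frac1{t_1}\int_0^\infty\delta_i\,dt=O(\epsilon).$$

The equations of the unactuated buses are globally Lipschitz and involve the actuated buses only through their angles. By Gronwall's inequality, the closed-loop and frozen states differ by $O(\epsilon)$ at time $t_1$. For small $\epsilon\le\eta$, the claim applies from that time on. Cover $K$ by finitely many such neighborhoods and take the least $\epsilon$. ∎

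## 6 Limits of the global result

In this section we show that narrowing the band cannot replace either structural assumption of Theorem 5.1.

**Proposition 6.1** *(One unactuated bus can prevent global convergence).* Consider two buses with $\mathfrak C=\{1\}$, $b_{12}=2$, $p_2=-p_1=1$, $E_1=E_2=1$ and $M_2=40$. There is a nonempty open set of initial states with $|\omega_1(0)|<0.1$ from which $\lambda$ is unbounded under every input that keeps $|\omega_1|\le0.1$.

*Proof.* Take $\lambda=\theta_2-\theta_1$, so that $\omega^\infty=0$ and $\lambda^\infty=\pi/6$. The function $W=20\omega_2^2-2\cos\lambda$ satisfies

$$\dot W=\omega_2(1-\omega_2)-2\omega_1\sin\lambda .$$

If $W=5$ and $\omega_2>0$, then $0.38<\omega_2<0.6$, so $\dot W>0.23-0.2>0$. Since $W\ge5$ implies $|\omega_2|>0.38$, the set $\{W>5,\ \omega_2>0\}$ is invariant. On it, $\dot\lambda>0.28$. ∎

The next example uses a trapped winding, a mechanism familiar from twisted states of oscillator rings (Wiley et al., 2006) and from vortices in Josephson junction ladders.

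**Proposition 6.2** *(Strong cycles can prevent global convergence).* Take two rings of six buses with line susceptance $1000$, and join corresponding buses by rungs of susceptance $1$. Let $p_i=\frac12$ on the first ring, $p_i=-\frac12$ on the second, and $\mathfrak C=\mathcal I$. If

$$\Delta\big(E_i+\sqrt{2000M_i}+4000\tau_i\big)\le\tfrac12\qquad\text{for all }i,$$

then $\lambda$ is unbounded from a nonempty open set of initial states.

*Proof.* Here $\omega^\infty=0$, and the operating point has ring angles $0$ and rung angles $\pi/6$. Let $G_i$ be the net power that bus $i$ receives from its two ring lines, so that $|F_i-G_i|\le\frac32$.

Start with frequencies in the interior of the band. Take the angle increments, modulo $2\pi$, close to $\pi/3$ around the first ring and close to $0$ around the second, so that all $|G_i|<1$. While the increments remain in $(-\pi/2,\pi/2)$, we have $\dot G_i\le2000(\bar\omega-\omega_i)$. Lemma 4.4 with $h=G_i-\frac32-E_i\Delta$, and its mirror, give $|G_i|\le2$.

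The sines of any two increments in one ring then differ by at most $0.006$. The mean increment stays equal to $\pi/3$ or $0$, so each increment is within $0.02$ of that mean. In particular, no increment ever reaches $\pm\pi/2$.

Modulo $2\pi$, the rung angles $\psi_0,\dots,\psi_5$ thus stay within $0.12$ of $\psi_0+k\pi/3$. The sines of these six reference angles sum to zero, so the rungs carry at most $0.72$ in total. The total mismatch of the first ring therefore always exceeds $2$. By Lemma 4.2, $\lambda$ is unbounded. ∎

This second obstruction disappears if each bus tracks its line angles as real numbers, counting full turns. The construction is an elementary use of potential energy shaping (Ortega et al., 2001).

**Proposition 6.3** *(Global convergence with unwrapped angles).* Let $\mathfrak C=\mathcal I$, with any connected graph and any tuning. Let $\sigma(z)=\sin z$ for $|z|\le\pi/2$ and $\sigma(z)=\operatorname{sign}z$ otherwise. Put $v=D^TY_b(\sin\lambda-\sigma(\lambda))$. At bus $i$, apply $v_i+u_i$, where $u_i$ is (3) evaluated with $q_i-v_i$ in place of $q_i$. Then the conclusions of Lemma 4.1 hold, and every trajectory settles at $\lambda^\infty$.

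*Proof.* The closed loop is (1), (3) with $\sigma$ in place of $\sin$. The proofs of Lemmas 4.1 and 4.2 apply with $\sigma(z)$ in place of $\sin z$ in (2). This energy is radially unbounded because $|\sin\lambda_e^\infty|<1$, so all trajectories are bounded. Any equilibrium satisfies

$$\sum_eb_e(\lambda_e-\lambda_e^\infty)\big(\sigma(\lambda_e)-\sigma(\lambda_e^\infty)\big)=0,$$

which forces $\lambda=\lambda^\infty$. ∎

This feedback is distributed, locally Lipschitz, and equal to (3) on $\Gamma$. Unlike (3), it cannot be computed from measured flows alone, and it forces the network to undo every slipped turn.

## 7 Examples

*A star with a standard band.* Consider a fully actuated star, rooted at its hub, with balanced injections and any number of leaves. Each leaf has $M_i=E_i=0.05$, $b_i=5$ and $\gamma_i=2$, with frequencies measured in rad/s. Use the band $\pm0.2$ Hz and thresholds $\pm0.1$ Hz. Then $\Delta=0.8\pi$, $\tau_i=0.005\pi$ and $R_i<1.78$. Theorem 5.1 applies whenever every leaf has $|p_i|\le3.2$, which is 64% of the static limit.

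Here the controller creates the global behavior. Take one leaf with $p_i=3$ and a hub with the same inertia and damping. Without control, $W=\dot\lambda^2/80-5\cos\lambda$ satisfies $\dot W=\dot\lambda(3-\dot\lambda/40)$. On $\{W=20,\ \dot\lambda>0\}$ we have $34<\dot\lambda<45$, so $\dot W>0$. Every open-loop trajectory starting in $\{W>20,\ \dot\lambda>0\}$ therefore slips forever.

*A ring with two actuators.* Consider a ring of $2N$ buses with common susceptance $b$, initially at rest with zero angles and injections. Two opposite buses are actuated, and their injections step to $\pm2b\sin\varphi$, where $0<\varphi<\pi/2$. The new operating point has angle $\varphi$ on every suitably oriented line. Moreover,

$$V(0)=2Nb\int_0^\varphi z\cos z\,dz,\qquad V^*\le b.$$

Thus $\Phi$ covers only steps with $\varphi=O(N^{-1/2})$.

The frozen system, on the other hand, stays at $\lambda^0=0$. The set $\mathcal B(0,0)$ corresponds to transfers between $0$ and $2b\sin\varphi$, all of which have solutions in $\Gamma$. So the initial state lies in $\Psi$ for every $\varphi<\pi/2$. Theorem 5.3 covers this entire range, with a tuning that depends on $\varphi$ and on the network.

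## 8 Conclusions

We have shown that the controller of Zhang and Cortés, with a sufficiently narrow common band, makes the operating point of a fully actuated radial or weakly meshed network almost globally attractive modulo $2\pi$. For general networks and actuator placements, sufficiently tight tunings attract any given compact subset of $\Psi$. The analysis assumes lossless lines, constant injections and unconstrained inputs. Open questions include explicit band widths under partial actuation and a characterization of the meshed networks on which the unmodified controller converges globally.
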